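# Dynamic Intrusion Detection with Fallible Probes and No Reset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of $N$ components, each compromised after a random time with an arbitrary distribution. At most $K$ components can be probed per slot. Liu and Zhao showed that this restless bandit is indexable when probes never err and each probe resets the attack process. We ask whether the reset is the source of indexability, and show that it is not. If a component is renewed only after an alarm, the bandit is indexable for every attack law, with both missed detections and false alarms. This holds for every discount factor, and for the average reward when the mean time to compromise is finite. For binary detectors and bounded attack times, the Whittle index can be computed exactly in polynomial time, although an arm can reach exponentially many states. A thresholded Whittle index policy earns at least half of the optimal average reward in every network, and no threshold is needed without false alarms. In contrast, if the reset is kept, then for every miss probability in $(0,1)$ some attack law makes the bandit nonindexable.

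## I. Introduction

An Intrusion Detection System (IDS) with a limited probing budget must decide where to look next. Liu and Zhao [1] modeled this decision as a Restless Multi-Armed Bandit (RMAB) and proved indexability for general non-Markovian attacks. In their model a probe reveals the state of a component, and it restarts the attack process even when it finds nothing. Each probe thus erases the past, and a single arm reduces to the choice of one stopping time.

A scan that finds nothing need not set the intruder back, and it may simply have overlooked him. The past then persists. The IDS must choose a whole sequence of interacting probing times, and its belief depends on all earlier ones. In this paper we ask what the reset contributes to indexability. For binary detectors the answer is as follows.

| | Perfect probes | Fallible probes |
|---|---|---|
| Probing resets a healthy component | indexable [1] | **can be nonindexable** (Theorem 4) |
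| Only an alarm leads to a reset | **indexable** (Theorem 1) | **indexable** (Theorem 1) |

### A. Main Results

First, we prove indexability without the reset, with no condition on the shape of the hazard rate or on the discount factor (Theorem 1). The detector may have any finite number of outcomes, provided that an outcome raising no alarm is not evidence of an intrusion. The key fact is that the single-arm objective is supermodular in the probing times.

Second, for a binary detector and a time to compromise of at most $m$, we show that the value function has at most $m^2+1$ linear pieces at each age. This gives an exact polynomial-time algorithm for the index (Theorem 2).

Third, we prove a factor-two guarantee on the weighted healthy time for all $N$ and $K$ and for inhomogeneous components (Theorem 3).

Fourth, we show the limits of Theorem 1. It fails when the reset of [1] is restored, however small the positive miss probability (Theorem 4). It also fails when an outcome raising no alarm may carry arbitrarily weak evidence of an intrusion (Theorem 5).

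### B. Related Work

Whittle introduced indexability in [2]. Besides [1], it was established for reset processes in [3] and for partially observed arms with restarts in [4]. In these models, activation reveals or restarts the state. Here it may do neither.

Noisy observations were treated in [5], [6] for two-state Markov arms, with rewards different from ours. Indexability was proved there under restrictions on the parameters, for example with a discount factor of at most $1/2$ in [6]. The verification method of [7] concerns threshold policies on a real interval, and [8] tests indexability numerically for larger hidden state spaces. Our arm state has an age as well as a belief, and the hazard rate may vary arbitrarily with the age. We know of no earlier indexability theorem for this setting.

The inspection of a single unit goes back to Barlow, Hunter and Proschan [9]. The closest model is that of Parmigiani [10], who treated fallible tests and arbitrary failure laws in continuous time and obtained uniqueness and monotonicity properties together with algorithms. Indexability requires a comparison across probing prices at every belief, while the value of a renewal itself changes with the price.

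We borrow three ideas. The passage from supermodularity to monotone optimizers is due to Topkis [11]. Our algorithm is the recursion of Smallwood and Sondik [12], analyzed by the nested-solutions count familiar from parametric minimum cuts [13]. The balanced subsidy and potential argument of Sec. V are due to Guha, Munagala and Shi [14], who used them for arms whose state is revealed when played.

## II. Network Model

We omit the component index $n$ where possible. In the slot after a repair, a component has age $0$ and draws a new, independent time to compromise $T\in\{1,2,\dots,\infty\}$. It is healthy (state $0$) at ages $t<T$ and abnormal (state $1$) from age $T$ until its next repair. The sequence $p(t)=\Pr(T\le t)$ is arbitrary. Components are independent and start at age $0$.

A probe returns either an *alarm* or a *silent outcome* $y$ in a finite nonempty set $Y$. Given the component states, outcomes are independent, and $y$ has probability $e_i(y)$ in state $i$. An alarm, true or false, triggers a repair. A silent outcome leaves the component untouched. The false alarm and miss probabilities are

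$$\alpha=1-\sum_y e_0(y),\qquad \epsilon=\sum_y e_1(y).$$

We assume $\epsilon<1$ and $\alpha+\epsilon\le1$. The detector is *binary* if $|Y|=1$.

A healthy component earns $c>0$ per slot. Maximizing this reward is equivalent to minimizing the cost of [1]. Rewards are discounted by $\beta\in(0,1]$, where $\beta=1$ denotes the average-reward criterion. We assume

$$\mu=\sum_{t\ge0}\beta^t(1-p(t))<\infty,$$

which is automatic for $\beta<1$ and means $\mathbb E T<\infty$ for $\beta=1$.

## III. RMAB Formulation

### A. Sufficient Statistics

Let $t$ be the age of a component and $\omega$ the posterior probability that it is abnormal. We call $s=(t,\omega)$ the *arm state*, allowing only $\omega=1$ when $p(t)=1$. The state after a repair is $o=(0,0)$.

**Lemma 1.** *The arm state is a sufficient statistic. If left alone, the component is healthy $k$ slots later with probability*

$$H_s(k)=(1-\omega)\frac{1-p(t+k)}{1-p(t)},$$

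*where $H_s\equiv0$ if $\omega=1$.*

*Proof.* Given $T>t$, every outcome since the last repair was drawn in state $0$, so these outcomes carry no further information about $T$. Given $T\le t$, the value of $T$ does not affect the future. ∎

We write $s^+$ for the next state after a passive slot and $s^y$ for the next state after outcome $y$.

### B. The Optimality Equation

Up to a constant, a subsidy $\lambda$ for passivity is a charge $\lambda$ per probe. With the normalization $f(o)=0$, the single-arm optimality equation is

$$g+f(s)=c(1-\omega)+\max\Big\{\beta f(s^+),\ -\lambda+\beta\sum_y\Pr(y\mid s)f(s^y)\Big\}.\tag{1}$$

For $\beta<1$, the value function is $f+g/(1-\beta)$. For $\beta=1$, $g$ is the average reward and $f$ is the transient reward up to the next repair. We construct both from probing plans.

A *plan* is a family $x=(x_w)$ indexed by the finite words $w$ over $Y$, with

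$$x_w\in\{0,1,\dots,\infty\},\qquad x_{wy}\ge x_w+1.$$

Here $x_w$ is the slot of the next probe when the outcomes so far form $w$, and the present slot is $0$. Thus $x$ starts passively exactly when $x_\emptyset\ge1$. Plans are closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. The least plan, $x^*_w=|w|$, probes in every slot.

Let $\sigma$ be the slot of the first alarm, starting from $s$. Define

$$U=\mathbb E\sum_{k\le\sigma}\beta^k\mathbf 1\{\text{healthy at }k\},\quad L=\mathbb E\sum_{k\le\sigma}\beta^k,\quad M=\mathbb E\sum_{k\le\sigma}\beta^k\mathbf 1\{\text{probe at }k\}.$$

A plan is *proper* if $L<\infty$. The plan $x^*$ is always proper. A pair $(g,\lambda)$ is *admissible* if

$$g>0,\qquad g+\lambda>0,\qquad g\beta(1-\epsilon)>\lambda(1-\beta).$$

For such a pair, put

$$J_s(x)=cU-gL-\lambda M,$$

with $J_s=-\infty$ on improper plans. Finally, using the subscript $o$ for the initial state, let

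$$g(\lambda)=\sup_{x\text{ proper}}\frac{cU_o(x)-\lambda M_o(x)}{L_o(x)},\qquad \bar\lambda=\beta(1-\epsilon)c\mu.\tag{2}$$

The function $g(\lambda)$ is finite, convex and nonincreasing, hence continuous.

**Lemma 2.**

(a) *If $\lambda\ge\bar\lambda$, never probing is optimal from every state over every horizon.*

(b) *For each admissible pair, $J_s$ attains a finite maximum.*

(c) *If $\lambda<\bar\lambda$, then $(g(\lambda),\lambda)$ is admissible, and $f(s)=\max_xJ_s(x)$ solves (1) with $f(o)=0$.*

(d) *The ratio $\lambda/g(\lambda)$ is nondecreasing on $\lambda<\bar\lambda$.*

*Proof.* (a) Probing cannot increase the reward earned before the next repair. Each probe causes a repair with conditional probability at most $1-\epsilon$, and the lifetime so started is worth at most $\beta c\mu$. Each probe therefore adds at most $\bar\lambda-\lambda\le0$.

(b) The set of plans is compact in the product topology, and each term of the three series is continuous in the plan. The series for $U$ converges uniformly. The series for $gL+\lambda M$ has nonnegative terms and diverges exactly on improper plans. Hence $J_s$ is upper semicontinuous and bounded above, and $J_s(x^*)$ is finite.

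(c) From $o$, the plan $x^*$ has $M=L$ and $U\ge1$, so $g+\lambda>0$. If $\beta<1$, never probing gives $g\ge(1-\beta)c\mu$, which implies the other two inequalities. If $\beta=1$, wait $k$ slots and then probe in every slot. As $k\to\infty$, we have $U\to\mu$ and $M\to1/(1-\epsilon)$, so $g>0$.

By (2), $J_o\le0$. The ratio in (2) is at most $c\mu/L_o+\max(0,-\lambda)$, whereas $g>\max(0,-\lambda)$. Thus $L_o$ stays bounded along a maximizing sequence, which gives $f(o)=0$. Splitting a plan at its first slot gives (1).

(d) For $\lambda\ge0$, use that $g$ is positive and nonincreasing. For $\lambda<0$, the quantity $g/|\lambda|=\sup_x(cU_o/|\lambda|+M_o)/L_o$ is nondecreasing in $\lambda$. ∎

### C. Definition of Whittle Index Policy

Let $\mathcal P(\lambda)$ be the set of states at which the passive action is optimal. For $\lambda\ge\bar\lambda$, it is the whole state space. For $\lambda<\bar\lambda$, it consists of the states $s$ at which some maximizer of $J_s$ has $x_\emptyset\ge1$.

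**Definition 1.** An arm is *indexable* if $\mathcal P(\lambda)$ grows monotonically with $\lambda$ from the empty set to the whole state space. Its *Whittle index* is then $W(s)=\inf\{\lambda:s\in\mathcal P(\lambda)\}$. The Whittle index policy probes $K$ arms with the largest indices.

## IV. Indexability and the Exact Whittle Index

### A. Indexability

We need one condition on the detector.

*C1:* $e_1(y)\le e_0(y)$ for every silent outcome $y$.

For a binary detector, C1 is the standing assumption $\alpha+\epsilon\le1$. It also allows lost probes, and graded scores for which every score favoring an intrusion raises an alarm.

**Theorem 1.** *Under C1, the arm is indexable. Its index satisfies $-c\le W(s)\le\bar\lambda$, and $s\in\mathcal P(\lambda)$ if and only if $\lambda\ge W(s)$. At each age $t$, the index $W(t,\omega)$ is nondecreasing in $\omega$.*

*Proof.* We first establish the lattice structure of the objective.

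**Lemma 3.** *Under C1, $U$ is nondecreasing and $M$ is nonincreasing in the plan. For every admissible pair and all plans $x,x'$,*

$$J_s(x\vee x')+J_s(x\wedge x')\ge J_s(x)+J_s(x').\tag{3}$$

*Proof.* Let $\beta<1$, with $\beta^\infty=0$, and write $H=H_s$. Let $e_i(w)$ be the product of $e_i$ over the letters of $w$. Let $Q_w$ be the probability that the first $|w|$ probes return $w$. The probability that they do so and that the component is healthy at slot $x_w$ is

$$h_w=e_0(w)H(x_w).$$

Hence $Q_\emptyset=1$ and

$$Q_{wy}=e_1(y)Q_w+\big(e_0(y)-e_1(y)\big)e_0(w)H(x_w).\tag{4}$$

Beyond an infinite coordinate we take (4) as a definition, with $H(\infty)=\lim_kH(k)$. Such words contribute nothing to the sums below.

By C1 and induction, $Q_w$ is a nonnegative constant plus a nonnegative combination of the numbers $H(x_v)$, where $v$ ranges over the proper prefixes of $w$. Therefore

$$M=\sum_w\beta^{x_w}Q_w$$

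is a nonnegative combination of terms $\beta^{x_w}$ and $\beta^{x_w}H(x_v)$. These terms are nonincreasing in $x$. They are also supermodular, since a product of nonincreasing functions of two different coordinates is supermodular. The same then holds for $M$.

Healthy slots are cut off only by a false alarm, so

$$U=\sum_k\beta^kH(k)-\alpha\sum_we_0(w)\sum_{k>x_w}\beta^kH(k).$$

This is nondecreasing in $x$, and it is a sum of functions of single coordinates. Moreover,

$$L=\frac{1-\beta\,\mathbb E\beta^\sigma}{1-\beta},\qquad \mathbb E\beta^\sigma=(1-\epsilon)M-(1-\epsilon-\alpha)\sum_w\beta^{x_w}h_w.$$

All these series converge absolutely because $x_w\ge|w|$. We obtain

$$J_s=\kappa M+cU-\frac{g}{1-\beta}\Big(1+\beta(1-\epsilon-\alpha)\sum_w\beta^{x_w}h_w\Big),\qquad \kappa=\frac{g\beta(1-\epsilon)}{1-\beta}-\lambda.\tag{5}$$

Admissibility gives $\kappa>0$. Everything in (5) other than $\kappa M$ is a sum of functions of single coordinates, so (3) follows.

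A pair admissible for $\beta=1$ is admissible for all $\beta$ close to $1$. As $\beta\uparrow1$, the quantities $U$, $M$ and $gL+\lambda M$ increase to their undiscounted values, and the limit of $U$ is finite. All three assertions pass to the limit. ∎

We now compare two subsidies $\lambda<\lambda'<\bar\lambda$. Write $g=g(\lambda)$ and $g'=g(\lambda')$. Let $\tilde J$ and $\tilde J'$ be the corresponding objectives at $s$, divided by $g$ and $g'$ respectively. The division cancels the term $L$, which need not be monotone in the plan. On proper plans,

$$\tilde J'-\tilde J=\Big(\frac c{g'}-\frac cg\Big)U-\Big(\frac{\lambda'}{g'}-\frac\lambda g\Big)M.$$

By Lemmas 2(d) and 3, this difference is nondecreasing in the plan. Let $x$ be optimal at $\lambda$ and $x'$ at $\lambda'$. By (3), their maximum and minimum are proper, and

$$\tilde J'(x\vee x')-\tilde J'(x')\ \ge\ \tilde J(x\vee x')-\tilde J(x')\ \ge\ \tilde J(x)-\tilde J(x\wedge x')\ \ge\ 0.$$

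So $x\vee x'$ is optimal at $\lambda'$. It starts passively whenever $x$ does, which proves $\mathcal P(\lambda)\subseteq\mathcal P(\lambda')$.

Next we show that $\mathcal P(\lambda)$ is empty for $\lambda<-c$. For a proper plan $x$, separating probed from unprobed slots gives

$$U(x)\le\sum_w\beta^{x_w}h_w+L(x)-M(x)\le U(x^*)+L(x)-M(x).$$

Drawing a potential outcome for every slot in advance shows that $L(x)\ge L(x^*)$. Since $J_s=cU-(g+\lambda)L+\lambda(L-M)$, we get

$$J_s(x)\le J_s(x^*)+(c+\lambda)\big(L(x)-M(x)\big).$$

A passive start has $L-M\ge1$, so it is not optimal when $\lambda<-c$. Together with Lemma 2(a), this proves indexability and the bounds on $W$.

The function $\max_xJ_s$ is finite and convex on the open set of admissible pairs. Hence $f$ is continuous in $\lambda<\bar\lambda$, and the infimum defining $W(s)$ is attained.

Finally, fix an admissible pair, an age $t$, and beliefs $\omega<\omega'$. Let $J^1$ be the objective for a component known to be abnormal. On proper plans,

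$$J^1=\begin{cases}-\dfrac g{1-\beta}+\kappa\sum_we_1(w)\beta^{x_w},&\beta<1,\\[2mm] -g-\dfrac\lambda{1-\epsilon}-g(1-\epsilon)\sum_we_1(w)x_w,&\beta=1.\end{cases}$$

Thus $J^1$ depends only on the coordinates with $e_1(w)>0$, and it is strictly decreasing in each of them. Also,

$$J_{(t,\omega')}=\nu J_{(t,\omega)}+(1-\nu)J^1,\qquad \nu=\frac{1-\omega'}{1-\omega}\in[0,1).$$

Let $x$ be optimal at $\omega$ and $x'$ at $\omega'$. By (3), $J_{(t,\omega)}(x\wedge x')\ge J_{(t,\omega)}(x')$. The optimality of $x'$ then forces $J^1(x\wedge x')\le J^1(x')$, that is,

$$x'_w\le x_w\quad\text{whenever }e_1(w)>0.\tag{6}$$

Taking $w=\emptyset$ shows that passivity at $\omega'$ implies passivity at $\omega$. Hence $W(t,\omega)\le W(t,\omega')$. ∎

### B. Computing the Whittle Index

With a binary detector, an arm of age $t$ can have $2^t$ probing histories. Algorithms that list the reachable arm states therefore take exponential time in general. Property (6) avoids this.

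**Theorem 2.** *Suppose that the detector is binary, that $p(m)=1$, and that all data are rational. Then the Whittle index of any state with rational belief is rational. It can be computed exactly in time polynomial in $m$ and the bit length of the data and the state.*

*Proof.* Take $m$ minimal. From age $m$ on, the component is abnormal, and for every admissible pair it is strictly optimal to probe at once. So $W=\bar\lambda$ at these ages. At a state of age $t<m$, it suffices to consider the finitely many plans that probe in every slot from age $m$ on. We call them *saturated*.

**Lemma 4.** *For an admissible pair and an age $t<m$, the convex function $\omega\mapsto\max_xJ_{(t,\omega)}(x)$ has at most $m^2+1$ linear pieces.*

*Proof.* Since $|Y|=1$, words can be identified with their lengths $k$, and $e_1(w)=\epsilon^k$. A saturated plan has $x_k=k+z_k$, where $0\le z_k\le m$ and $z_k$ is constant for $k\ge m-1$.

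Choose a saturated optimal plan for each piece, in increasing order of $\omega$. Adjacent pieces meet at an interior belief, so their affine extensions have different values $J^1$ at $\omega=1$. The corresponding plans therefore differ in a coordinate with $\epsilon^k>0$. By (6), the integer

$$\sum_{k<m,\ \epsilon^k>0}z_k\in[0,m^2]$$

strictly decreases from each piece to the next. ∎

For an admissible pair, we work backward from age $m$, keeping one plan per piece. We prefix each plan kept at age $t+1$ with a passive slot or with a probe, and take the upper envelope of the resulting affine functions. Each action has only one successor other than $o$, so this gives the exact maximum at age $t$. By Lemma 4, there are at most $2(m^2+1)$ candidates at each age. The values $U,L,M$ of saturated plans have polynomial bit length, so this evaluation takes polynomial time.

For $\lambda<\bar\lambda$, the number $g(\lambda)$ is the ratio in (2) for some saturated plan. For rational $\lambda$ it therefore has polynomial bit length. We can compare any rational $g$ with it: an inadmissible $g$ is too small, and otherwise $\max_xJ_o$ has the sign of $g(\lambda)-g$. Bisection followed by continued-fraction rounding finds $g(\lambda)$ exactly. We can then decide whether $s\in\mathcal P(\lambda)$, which by Theorem 1 decides whether $\lambda\ge W(s)$.

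Suppose $W(s)<\bar\lambda$. On a small interval to the left of $W(s)$, the function $g(\lambda)$ is affine, and the best saturated plans with passive and active starts can be kept fixed. The difference of their values is affine in $\lambda$, with coefficients of polynomial bit length. It is negative on this interval and zero at $W(s)$. So $W(s)$ is a rational number of polynomial bit length, as is $\bar\lambda$. A second bisection with rounding on $[-c,\bar\lambda]$ finds it. ∎

## V. Performance in Inhomogeneous Networks

In this section $\beta=1$. The components may have different attack laws, rewards and detectors, each satisfying C1. Let $R^*$ be the supremum of the upper long-run average reward over all policies that probe at most $K$ components per slot.

For $\lambda\ge\bar\lambda_n$ we have $g_n(\lambda)=0$. Indeed, proper plans have $U\le\mu_n$ and $M\ge1/(1-\epsilon_n)$, and plans that wait a long time before probing in every slot have ratio close to zero in (2). Since $\sum_ng_n$ is continuous, nonincreasing and positive at $0$, there is a unique $\lambda^*>0$ with

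$$\sum_ng_n(\lambda^*)=K\lambda^*.\tag{7}$$

The *thresholded Whittle index policy* considers the arms with index greater than $\lambda^*$. It probes the $K$ with the largest indices, or all of them if there are fewer than $K$.

**Theorem 3.** *The thresholded Whittle index policy has lower long-run average reward at least $K\lambda^*\ge R^*/2$. If there are no false alarms, the same holds for the unmodified Whittle index policy under any tie-breaking rule.*

*Proof.* Consider an arm with $\lambda^*<\bar\lambda$, and take $g$ and $f$ at subsidy $\lambda^*$. Given the action, define the drift

$$D=c(1-\omega)+\mathbb Ef(\text{next state})-f(s).$$

By (1), $D\le g$ for the passive action and $D\le g+\lambda^*$ for the active one, with equality when the action is optimal. The next lemma controls nonoptimal actions.

**Lemma 5.** *The passive action always has $D\ge0$. If $\alpha=0$, the active action always has $D\ge g$.*

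*Proof.* Let $x$ be optimal at $s$, and let $x+1$ delay every probe by one slot. By Lemma 3, the delay does not decrease $U$ or increase $M$. Write $w^-$ for $w$ without its last letter, with $x_{\emptyset^-}=-1$. Then

$$L(x)=\sum_wQ_w(x)\,\#\{k:x_{w^-}<k\le x_w\}.$$

The delay adds one to the count for $w=\emptyset$ and leaves the other counts unchanged. By (4), it does not increase any $Q_w$. So $L(x+1)\le L(x)+1$, and

$$c(1-\omega)-g+f(s^+)\ge J_s(x+1)\ge f(s)-g.$$

This is the first claim.

Now let $\alpha=0$. If $x$ starts actively, then $D=g+\lambda^*$. Otherwise, add a probe in slot $0$, and follow $x$ after any silent outcome. This leaves $U$ unchanged, does not increase $L$, and increases $M$ by at most one. The new plan starts actively and has value at least $f(s)-\lambda^*$, which gives $D\ge g$. ∎

We next bound the boundary term. Let $r(s)=\sum_kH_s(k)$ be the expected remaining healthy time. We have $f(s)\le cr(s)$, and the plan $x^*$ gives

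$$f(s)\ge-(g+\lambda^*)\Big(r(s)+\frac1{1-\epsilon}\Big).$$

Under any policy, let $s_\tau$ be the state in slot $\tau$. Summing over the possible starting slots of the current lifetime gives

$$\mathbb E\,r(s_\tau)\le\sum_{i=0}^{\tau}\mathbb E(T-i)^+=o(\tau).$$

Thus the expected reward over $\tau$ slots equals the expected sum of the drifts, up to $o(\tau)$.

An arm with $\lambda^*\ge\bar\lambda$ never has index greater than $\lambda^*$. For such an arm we put $f=0$, so that $D\ge0=g$. By Lemma 2(a), its expected reward minus $\lambda^*$ times its expected number of probes is at most $c\mu$.

Adding the upper bounds for all arms and using (7), we obtain

$$R^*\le\sum_ng_n(\lambda^*)+K\lambda^*=2K\lambda^*.$$

Now consider either policy in the theorem. If at least $K$ arms have index greater than $\lambda^*$, then $K$ of them are probed and have drift at least $\lambda^*$. All other drifts are nonnegative by Lemma 5.

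If fewer than $K$ arms have such an index, all of them are probed. Every other arm is either optimally passive, or probed with $\alpha=0$. Every arm then has drift at least $g_n(\lambda^*)$.

In both cases the total drift is at least $K\lambda^*$, which proves the theorem. ∎

## VI. Nonindexable Examples

### A. Restoring the Reset

Consider the model of [1] with missed detections added. A probe of a healthy component is silent and restarts its attack process, so that it has age $1$ and a new $T$ in the next slot. A probe of an abnormal component is silent and has no effect with probability $\epsilon$. Otherwise it triggers a repair. We call this the *reset model*. For $\epsilon=0$, it is indexable [1, Theorem 1].

**Theorem 4.** *For every $\epsilon\in(0,1)$, there is an attack law with bounded support for which the reset model is not indexable under the average-reward criterion.*

In the construction, the IDS makes a few probes to remove its doubts and then leaves the component alone for a long time. With two probes to come, it can afford to delay the first, because both can catch an intrusion caused by the delay. At a higher price it makes only one probe, and that probe cannot wait.

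*Proof.* Set $c=1$ and

$$d=\frac1{1-\epsilon},\qquad u=\frac1{4d},\qquad \bar u=1-u,\qquad a=\frac u{\bar u\,\epsilon^{3/2}}.$$

For a large integer $j$, let $b_0=\epsilon^ju/\bar u$ and $m=\lceil b_0^{-2}\rceil$. Define

$$p(1)=0,\qquad p(2)=a/m,\qquad p(t)=u\quad(3\le t<m),\qquad p(m)=1.$$

Let $s$ be the state just after a silent probe in which the odds of being abnormal are $b_0$. It is reached by $j$ consecutive silent probes beginning at age $3$. Put

$$\lambda_i=(1-\epsilon)\,\epsilon^{i-1/2}\,\bar u\,b_0m,\qquad i=1,2.$$

Then $\lambda_2<\lambda_1$. We show that $s$ is strictly passive at $\lambda_2$ and strictly active at $\lambda_1$. Fix $\lambda=\lambda_i$. All asymptotics are for $j\to\infty$, so $\lambda$ has order $\sqrt m$.

*The dynamic equation.* A plan is now a sequence of gaps $\Delta_1,\Delta_2,\dots$ between probes, and $\Delta_1=1$ is the active action. Let $F(h,b)$ be the best value of $U-gL-\lambda M$ just after a silent probe, with unnormalized healthy and abnormal masses $h$ and $b$. Then

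$$F(h,b)=\max_\Delta\Big\{h\sum_{t=1}^\Delta(1-p(t))-(h+b)(g\Delta+\lambda)+F\big(h(1-p(\Delta)),\,\epsilon(b+hp(\Delta))\big)\Big\}.\tag{8}$$

For $g>0$, gaps above $m$ are dominated. The expression in braces is affine in $\Delta$ on $3\le\Delta\le m-1$. We may therefore restrict all gaps to $\{1,2,3,m-1,m\}$ without changing the value of either initial action. We call $m-1$ and $m$ *long*.

A unit gap contributes a negative amount, and each other gap ends in an alarm with probability at least $(1-\epsilon)a/m$. Hence $F$ is bounded on bounded sets, and following maximizers in (8) gives an optimal plan.

A probe at age $0$ changes nothing, so the average reward $g$ is the root of $1-g+F(1,0)=0$. The left side is continuous and strictly decreasing in $g>0$, and it is negative at $g=1$. The plan $(m,1,1,\dots)$ then gives

$$\bar u-O(\lambda/m)\le g<1.$$

Every plan has value $hJ^0+bJ^1$, where

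$$J^0\le F(1,0)=g-1<0,\qquad J^1=-\sum_{k\ge1}\epsilon^{k-1}(g\Delta_k+\lambda).\tag{9}$$

In particular, $F\le0$.

*Step 1: substantial doubt requires many probes.* Let $h+b\le2$ and $b\ge\epsilon u/2$, and fix $l$. The plan with all gaps equal to $3$ has value at least $-O(\lambda)$. By (9), a plan with a long gap among its first $l$ gaps has value at most $-\Omega(m)$. For large $j$, the first $l$ gaps of an optimal plan are therefore not long.

A healthy component survives each such gap with probability at least $\bar u$. Thus $F(h,b)\le-(\lambda-3)h\sum_{k<l}\bar u^k$. As $l$ is arbitrary,

$$F(h,b)\le-(1-o(1))\,\lambda h/u.\tag{10}$$

*Step 2: the value of a long gap.* For $0\le b\le1$, let $\Psi(b)$ be the best value from $(1,b)$ with a long first gap. From $(1,0)$, any other first gap gives at most $3-\lambda$. Hence $\Psi(0)=F(1,0)=O(1)$. Since $\Psi(0)\le(\bar u-g)m+O(1)$, it follows that $g\to\bar u$.

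Step 1 applies after a long gap. By (9), a plan attaining $\Psi(b)$ therefore has $J^1=-(1+o(1))\bar um$, uniformly in $b$. These numbers are subgradients of the convex function $\Psi$, so

$$\Psi(b')-\Psi(b)=-(1+o(1))\,\bar um\,(b'-b)\tag{11}$$

uniformly for $b,b'\in[0,1]$.

*Step 3: the number of probes before the long gap.* Start from $(1,b_0)$. After a fixed number $n$ of gaps in $\{1,2\}$, the masses are $1-O(1/m)$ and $\epsilon^nb_0+O(1/m)$. If the best long gap follows, (11) gives the total value

$$-\lambda\phi(n)+o(\lambda),\qquad \phi(n)=n+d\,\epsilon^{n-i+1/2}.$$

Since $\phi(n+1)-\phi(n)=1-\epsilon^{n-i+1/2}$, the unique minimizer of $\phi$ is $n=i$, and $\phi(i)<2+d$.

In an optimal plan, the initial run of gaps in $\{1,2\}$ has bounded length, because any fixed number of them cost $(1-o(1))\lambda$ each and $F\le0$. If this run were followed by a gap of $3$, then (10) would bound the value by

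$$-(1-o(1))\,\lambda\,(1+\bar u/u)=-(1-o(1))\,4d\lambda.$$

This is not optimal, since $4d>2+d$. Every optimal plan thus has exactly $i$ gaps in $\{1,2\}$, followed by a long gap.

*Step 4: the first gap.* In a plan of this form, change $\Delta_1$ from $1$ to $2$. Keep any other short gap, and continue optimally from the long gap.

The additional slot yields $1-g+o(1)=u+o(1)$. The masses change by $O(1/m)$, which changes the contribution of a second short gap by $O(\lambda/m)=o(1)$.

The continuation from the long gap is worth $h\Psi(b/h)$, where $(h,b)$ are the masses at that point. Here $\Psi(b/h)=O(\lambda)$, the mass $h$ changes by $O(1/m)$, and $b/h$ increases by $(1+o(1))\epsilon^ia/m$. By (11), the total change in value is

$$u-\bar u\,a\,\epsilon^i+o(1)=u\big(1-\epsilon^{i-3/2}\big)+o(1).$$

This is positive for $i=2$ and negative for $i=1$. For large $j$, we therefore have $s\in\mathcal P(\lambda_2)$ and $s\notin\mathcal P(\lambda_1)$. ∎

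### B. Relaxing Condition C1

We return to the model of Sec. II. The constant $1$ implicit in C1 cannot be increased.

**Theorem 5.** *For every $\rho>1$, there are a detector with $e_1(y)\le\rho\,e_0(y)$ for all $y\in Y$, a discount factor $\beta<1$, and an attack law for which the arm is not indexable.*

*Proof.* Fix $0<\pi<1/(1+\rho)$ and let $Y=\{+,-\}$, with

$$e_0(+)=\pi,\quad e_0(-)=1-\pi,\quad e_1(+)=\rho\pi,\quad e_1(-)=(1-\pi)/\rho.$$

Then $\alpha=0$ and $\epsilon<1$. Let $T$ take the values $1,2,\infty$ with probabilities proportional to $r,q,1$. We choose $r$ and $q$ below.

Lemma 2 and identity (5) do not use C1. Since $U$ is now constant, (5) shows that the arm maximizes $M_1-\eta M_0$. Here $M_i$ is the expected discounted number of probes made in state $i$, and $\eta=\lambda/\kappa$.

On $0\le\lambda<\bar\lambda$, both $\lambda/g$ and $\eta$ are continuous and strictly increasing. Because $g\le c$ and $\mu\ge1$, the range of $\eta$ contains $[0,(1-\beta)/\beta)$ for all $r$ and $q$.

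No new intrusion occurs after age $2$. Let $V(b)$ be the optimal value from that age, with healthy mass $1$ and abnormal mass $b$. Let $\ell$ equal $\rho$ with probability $\pi$ and $1/\rho$ otherwise. Then

$$V(b)=\max\{\beta V(b),\ b-\eta+\beta\,\mathbb EV(\ell b)\}.$$

The function $V$ is nonnegative, continuous and nondecreasing in $b$, and homogeneous in $(b,\eta)$. It vanishes for $b\le(1-\beta)\eta$ and is positive for $b>\eta$. So there is $z>0$, independent of $\eta$, such that it is optimal to probe while $b>z\eta$ and to stop forever otherwise.

For $z\eta\rho^{k-1}<b\le z\eta\rho^k$, this rule probes until an alarm occurs or the minus outcomes lead by $k$. On that range,

$$V(b)=A_kb-B_k\eta,$$

where $A_k$ and $B_k$ do not depend on $b$ or $\eta$. The number $B_k$ is the expected discounted duration for a healthy component. As $\beta\uparrow1$, it tends to the mean passage time $k/(1-2\pi)$ of the random walk. We can thus fix $\beta<1$ such that

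$$\beta(1-\pi)(B_2-B_1)>1.\tag{12}$$

At age $1$, the advantage of the active action is a positive multiple of

$$\Gamma=r-\eta(1+q)+\beta\,\mathbb EV(\ell r+q)-\beta V(r+q).$$

Fix a small $\eta>0$. Consider the open convex set of pairs $r,q>0$ with

$$z\eta<r/\rho+q<z\eta\rho<r+q<\rho r+q<z\eta\rho^2.$$

Its closure contains the segment $r+q=z\eta\rho$, $r,q\ge0$. At the endpoint $q=0$, we have $\Gamma=(1-\beta)V(r)>0$. At the endpoint $r=0$, we have $\Gamma=-\eta(1+q)<0$. Hence $\Gamma=0$ at some point $(r,q)$ of the set, and we use this point to define the attack law. There,

$$\frac{\partial\Gamma}{\partial\eta}=\beta(1-\pi)(B_2-B_1)-(1+q).$$

Since $q<z\eta\rho$, this is positive by (12) when $\eta$ is small. The state therefore changes from strictly passive to strictly active as the subsidy increases. ∎

## VII. Conclusion

We studied dynamic intrusion detection when probes can err and only alarms lead to a reset. Supermodularity in the probing times gives indexability under general attacks, and it gives an exact polynomial-time index for binary detectors and bounded attack times. The resulting thresholded policy earns at least half of the optimal average reward. The reset of [1], which yields a closed-form index with perfect probes, can destroy indexability at every positive miss probability below one.

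Our guarantee concerns the weighted healthy time, and it does not bound the ratio of costs. We do not know whether the factor $1/2$ is tight, or whether exact computation remains polynomial with several silent outcomes.
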